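# A short proof of the Galli–Letchford–Miller facet theorem for the Simple Plant Location Problem, with a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $2\le q<p$, with $p$ not divisible by $q$. Galli, Letchford and Miller introduced an inequality for the Simple Plant Location Problem that involves $p$ clients and one facility for each $q$-subset of them. Their main theorem states that it defines a facet. We give a short, self-contained proof, in which one identity determines the coefficients of each facility up to scale. The statement needs one correction: the inequality does not define a facet when there are no further facilities and $q+1<p<2q$. We prove that it defines a facet in every other case.

## 1. Introduction

An instance of the *Simple Plant Location Problem* (SPLP) has a set $I$ of $m$ facilities and a set $J$ of $n$ clients. One pays $f_i$ to open facility $i$ and $c_{ij}$ to serve client $j$ from it, and seeks the cheapest way to serve every client from an open facility. Cornuéjols, Nemhauser and Wolsey (1990) survey this $\mathcal{NP}$-hard problem.

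The usual integer program, due to Balinski (1965), minimises $c^Tx+f^Ty$ subject to

$$\sum_{i\in I}x_{ij}=1\qquad(j\in J),\tag{1}$$

$$0\le x_{ij}\le y_i\le 1\qquad(i\in I,\ j\in J),\tag{2}$$

$$x,\ y\ \text{integral}.\tag{3}$$

Thus $y_i=1$ means that $i$ is open, and $x_{ij}=1$ means that $j$ is assigned to $i$. The convex hull of the feasible solutions is denoted by $P(m,n)$.

This note concerns Theorem 2 of Galli, Letchford and Miller (2018), which describes an exponentially large family of facets of $P(m,n)$. Our aim is a simpler proof. As printed, the theorem is false in one boundary case, namely $m=\binom pq$ with $q+1<p<2q$. We disprove it in that case and prove it in all the others.

Section 2 recalls earlier work. Section 3 contains the corrected theorem and its proof, and Section 4 compares this proof with the original.

For $S\subseteq I$ and a set $E$ of facility–client pairs, we put $y(S)=\sum_{i\in S}y_i$ and $x(E)=\sum_{\{i,j\}\in E}x_{ij}$. A *root* of an inequality is a solution of (1)–(3) at which it is tight. A *swap* replaces one element of a set by an element outside it. Any two $q$-subsets of a given set are linked by a sequence of swaps within that set.

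## 2. Literature review

### 2.1. Facets with binary coefficients

Early studies of $P(m,n)$ include Guignard (1980), Cornuéjols and Thizy (1982) and Cho, Johnson, Padberg and Rao (1983). The last of these describes the polytope for three facilities, a result for which Lee (2026) gives a short proof. Cho, Padberg and Rao (1983) characterised the facets with binary coefficients. For separation, see Aardal (1998) and Galli and Letchford (2021).

The inequalities studied here have binary coefficients only when $p\equiv1\pmod q$. They are then among the $(p,q)$ inequalities of Aardal (1998), and for $p=q+1$ they are the facets of Guignard (1980).

### 2.2. Simple homogeneous inequalities

Let $G=(S,T,E)$ be a connected bipartite graph with $S\subseteq I$ and $T\subseteq J$. Optimising over the linear relaxation (1)–(2), define

$$\kappa=\big\lceil\min\{y(S):x(E)=|T|\}\big\rceil,\qquad \Phi(\ell)=\big\lfloor\max\{x(E):y(S)=\ell\}\big\rfloor .$$

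In the terminology of Galli et al. (2018), the *simple homogeneous inequality* with parameter $\kappa$ is

$$x(E)\le\Phi(\kappa)+\big(\Phi(\kappa)-\Phi(\kappa-1)\big)\big(y(S)-\kappa\big).\tag{4}$$

Their Theorem 2 asserts that (4) defines a facet for the graphs described in Section 3. The only earlier proof known to us is in their Appendix B. It uses a facility outside $S$, so it does not cover the case $I=S$.

### 2.3. Ideas used below

Like Galli et al., we prove the facet property by finding all equations satisfied by the roots. This method is standard, as is the rounding argument that we use for validity (see Nemhauser & Wolsey, 1988).

The two kinds of roots in Lemma 1 come from Appendix B of Galli et al., and so does the idea of Step 1. The swap in Step 3 is in the spirit of the critical-edge argument of Chvátal (1975). The equation behind the exceptional case appears in Appendix C of Galli et al., where it is applied to circulant inequalities. We assume no result from these papers.

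## 3. The facet theorem

Let $2\le q<p\le n$ and $m\ge\binom pq$, where $q$ does not divide $p$. Write

$$p=wq+r,\qquad w\ge1,\quad 0<r<q.$$

Choose a set $T$ of $p$ clients and a set $S$ of $\binom pq$ facilities. Let $G=(S,T,E)$ be a bipartite graph in which the neighbourhoods $N(i)$, for $i\in S$, are precisely the $q$-subsets of $T$. We call a facility $i\notin S$ *spare*, and put $N(i)=\emptyset$ for it.

**Theorem 1.** *For this graph, (4) is the valid inequality*

$$x(E)\le r\,y(S)+w(q-r).\tag{5}$$

*It defines a facet of $P(m,n)$ unless $m=\binom pq$ and $q+1<p<2q$, in which case it does not.*

Section 3.1 constructs the roots that we need and proves the first assertion. Section 3.2 treats $m>\binom pq$, and Section 3.3 treats $m=\binom pq$.

### 3.1. Roots and validity

**Definition 1.** A *packing* is a set $K\subseteq I$ of facilities with pairwise disjoint neighbourhoods and $|K\cap S|=w$. A client in none of these neighbourhoods is *free*, so exactly $r$ clients of $T$ are free. A *packing solution* opens $K$, assigns $N(i)$ to $i$ for each $i\in K$, and assigns the free clients to arbitrary members of $K$.

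**Lemma 1.**

*(a) Given facilities with pairwise disjoint neighbourhoods, and at most $r$ clients outside those neighbourhoods, some packing contains the given facilities and leaves the given clients free.*

*(b) Every packing solution is a root of (5). If $R$ is its set of free clients in $T$, and $R\subseteq N(i)$, then opening $i$ and moving $R$ to $i$ gives another root.*

**Proof.** (a) At least $wq$ clients of $T$ remain after the given clients are set aside. Add disjoint $q$-subsets of these to the given non-empty neighbourhoods until there are $w$ in all.

(b) A packing solution has $y(S)=w$ and $x(E)=wq$. The move raises $y(S)$ by $1$ and $x(E)$ by $r$. □

**Lemma 2.** *Inequalities (4) and (5) coincide and are valid for $P(m,n)$.*

**Proof.** Constraints (1)–(2) imply $x(E)\le\min\{q\,y(S),\,p\}$. By Lemma 1, this bound is attained at $y(S)=w$ and at $y(S)=w+1$. Hence $\kappa=w+1$, $\Phi(w)=wq$ and $\Phi(w+1)=p$, which turns (4) into (5). The right-hand side of (5) is at least $q\,y(S)$ when $y(S)\le w$, and at least $p$ when $y(S)\ge w+1$. □

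The face defined by (5) is proper, since opening an idle facility of $S$ in a packing solution creates slack. From now on, let

$$\alpha^Tx=\beta^Ty+\gamma\tag{6}$$

be any equation satisfied by all roots. To show that the face is a facet, it suffices to reduce (6) to a multiple of the equality form of (5) by subtracting multiples of the equations (1).

### 3.2. The case with a spare facility

Suppose that there is a spare facility $h$.

**Step 1: coefficients outside $G$.** Using (1), arrange that $\alpha_{hj}=0$ for all $j$. If $j\notin N(i)$, some packing contains $i$ and $h$ and leaves $j$ free. We may assign $j$ to either of them, so $\alpha_{ij}=\alpha_{hj}=0$. Also $\beta_i=0$ for each spare $i$, since opening $i$ in a packing solution with $K\subseteq S$ gives another root.

**Step 2: one facility.** Let $i\in S$, and let $R$ be any $r$-subset of $N(i)$. Take a packing solution in which $R$ is free. By Step 1, the clients of $R$ contribute nothing to (6). Opening $i$ and moving $R$ to it therefore gives

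$$\sum_{j\in R}\alpha_{ij}=\beta_i .\tag{7}$$

Given two clients of $N(i)$, we can complete each to an $r$-subset of $N(i)$ with the same $r-1$ other clients, because $0<r<q$. So (7) shows that $\alpha_{ij}$ takes a single value $\lambda_i$ on $N(i)$, and that $\beta_i=r\lambda_i$.

**Step 3: all facilities.** At a packing solution, (6) now reads

$$(q-r)\sum_{i\in K\cap S}\lambda_i=\gamma.\tag{8}$$

Suppose that $N(i)$ and $N(i')$ differ by a swap. Take a packing that contains $i$ and leaves the client in $N(i')\setminus N(i)$ free. Replacing $i$ by $i'$ gives another packing, so (8) yields $\lambda_i=\lambda_{i'}$. Hence all the $\lambda_i$ have a common value $\lambda$, and $\gamma=\lambda w(q-r)$. Thus (6) is $\lambda$ times the equality form of (5), and (5) defines a facet. □

### 3.3. The case with no spare facility

Now suppose that $I=S$. The spare facility was needed only in Step 1. So (5) defines a facet provided that the following holds.

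> (∗) For each client $j$, the coefficient $\alpha_{kj}$ is the same for all facilities $k$ with $j\notin N(k)$.

Indeed, (1) then lets us make all these coefficients zero, and Steps 2 and 3 apply unchanged.

**Case $r\ge2$, $w\ge2$.** It is enough to compare facilities $k,k'$ whose neighbourhoods avoid $j$ and differ by a swap. The set $N(k)\cup N(k')\cup\{j\}$ has $q+2$ elements, and $p\ge2q+2$, so some $N(h)$ is disjoint from it. As in Step 1, $\alpha_{kj}=\alpha_{hj}=\alpha_{k'j}$. This proves (∗).

**Case $r=1$.** Let $t\in N(i)\setminus N(k)$. Take a packing solution in which $t$ is free and assigned to $k$. Opening $i$ and moving $t$ to it gives $\alpha_{kt}=\alpha_{it}-\beta_i$. Fixing $i$ and $t$ and varying $k$ proves (∗) for clients in $T$. The same construction gives a root in which any two prescribed facilities $i\ne k$ are open. A client outside $T$ may be assigned to either one, so (∗) holds for these clients too.

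**Case $r\ge2$, $w=1$.** This is the exceptional case $q+1<p<2q$. Fix a facility $i$ and distinct clients $j,j'\in T\setminus N(i)$. If a root has only one open facility, then $x_{ij}=x_{ij'}=y_i$. If it has more, then the right-hand side of (5) is at least $p$, so $x(E)=p$ and $x_{ij}=x_{ij'}=0$. Thus every root satisfies

$$x_{ij}=x_{ij'}.$$

So does the non-root obtained by opening an idle facility in a packing solution. If (5) defined a facet, the roots and this point would affinely span $P(m,n)$, and the equation would hold on the whole polytope. But it is feasible to assign $j$ to $i$ and $j'$ elsewhere. Hence (5) does not define a facet.

This completes the proof of Theorem 1. □

The smallest exception has $p=5$ and $q=3$. The inequality $x(E)\le2y(S)+1$ defines a facet of $P(11,5)$, but not of $P(10,5)$.

## 4. Conclusion

The three steps of Section 3.2 replace the six exchange arguments in Appendix B of Galli et al. (2018). That proof first equates all the edge coefficients, at a common client and then at a common facility, and only afterwards relates them to $\beta$. The simplification comes from making the last comparison first, and for every $r$-subset of $N(i)$. The resulting identity (7) leaves one unknown per facility, and a swap shows that these unknowns are equal.

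The two arguments that disappear are also the delicate ones.

- The argument at a common client compares facilities that are open in the same root, and then appeals to symmetry. For $p=5$ and $q=3$, these comparisons only split the six facilities adjacent to a client into three pairs.
- The argument at a common facility starts from a root with $y(S)=w$ in which an open facility of $S$ does not serve all of its neighbours. No such root exists, since $x(E)$ would be less than $wq$.

The present proof needs neither argument. It also confines the use of a spare facility to one step, which makes it possible to settle the boundary case $m=\binom pq$ exactly.
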